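# A Short Convergence Proof for Path Equilibration in a General Network

Claude

*Autonomous unpublished manuscript*

A transportation network with fixed demands and strictly convex link costs is considered. The algorithm of Dafermos and Sparrow takes the origin-destination pairs in turn and shifts flow from a used path of greatest marginal cost to a path of least marginal cost. A short proof is given of their theorem that the link flows converge to the optimum when the costs are quadratic or, more generally, have continuous second derivatives which vary by a factor less than two over the flows encountered. The proof rests on one inequality for the sum of the excess costs of the used paths. Under the same hypotheses, this inequality also yields geometric convergence of the path flows.

Key words: Algorithm; convergence; excess cost; path equilibration; traffic assignment.

## Introduction

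A traffic pattern on a congested network can be improved by a very plain operation: choose an origin and a destination, and move some of their traffic from the dearest path in use to the cheapest path available. Dafermos and Sparrow [1] made this operation into an algorithm, $E_{ndsj}$, for both assignment criteria of Wardrop [2]. Their main result is that it converges on an arbitrary network, for quadratic costs [1, Theorem (2.5)] and for convex costs whose second derivatives vary by a factor less than two [1, Theorem (2.6)].

The difficulty lies in the steps which empty a path. Such a step may be arbitrarily short although the pattern is far from optimal. In [1], convergence is deduced from a general theorem on continuous descent operators, and the continuity of $E_{ndsj}$ is asserted without proof. The emptying steps make this assertion false, as our appendix shows.

The same difficulty has been studied in other settings. With a single origin-destination pair, the operation is essentially the nearest point method of Mitchell, Demyanov and Malozemov [3]. It reappears in the training of support vector machines, where convergence was proved by Keerthi and Gilbert [4] and by Lin [5], and by a shorter argument by López and Dorronsoro [6]. It is also the pairwise Frank-Wolfe method, for which Lacoste-Julien and Jaggi [7] bound the number of consecutive emptying steps by a factorial; see also [8] and [9, sec. 3.1].

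These analyses concern a single block of variables, whereas a network has one block for each pair. Osokin et al. [10] point out that the analysis of [7] does not readily extend to several blocks. Convergence has been proved for modified block methods, by Bomze, Rinaldi and Zeffiro [11] using chains of short steps, and by Di Lorenzo, Galligari and Sciandrone [12, 13] using inexact decomposition schemes.

In the present paper the algorithm is left unchanged, and the emptying steps are neither counted nor avoided. We add up the amounts by which the used paths of a pair exceed its cheapest path in marginal cost, *without weighting them by their flows*. Every step at that pair removes the largest term of the sum, up to an error proportional to the length of the step. Since the steps tend to zero, so does the sum, and convergence follows.

The paper has two sections. Section 1 fixes the notation and records a standard consequence of convexity. Section 2.1 describes the algorithm, and section 2.2 proves the main theorem, using nothing beyond calculus. The next two subsections are supplements, not needed for that proof. Section 2.3 obtains a geometric rate under the same hypotheses. Section 2.4 recovers the theorem of [1] on its other operator, $E_{dsj}$, for almost simple networks with quadratic costs. Section 2.5 compares the proof with earlier ones.

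## 1. The Assignment Problem in a Transportation Network

### 1.1. Generalities

We are given a finite network and a set $\mathcal W$ of $N$ origin-destination pairs. Each pair $w$ has a demand $d_w>0$ and a nonempty set $\mathcal P_w$ of at most $m$ allowable paths. Pairs with zero demand carry no flow and are left out. A path repeats no node and is identified with its set of links.

A *flow pattern* $f$ assigns a flow $f_r$ to each path $r$. It is *feasible* if $f\ge0$ and $\sum_{r\in\mathcal P_w}f_r=d_w$ for all $w$. A path $r$ is *used* if $f_r>0$. The link flows and the total cost are

$$x_a=\sum_{r\ni a}f_r,\qquad C(f)=\sum_a c_a(x_a),$$

where each $c_a$ is strictly convex and twice continuously differentiable on $[0,\infty)$. The *quadratic model* is the case $c_a(y)=g_ay^2+h_ay$ with $g_a>0$.

The *marginal cost* and the *excess* of a path $r\in\mathcal P_w$ are

$$\mu_r=\sum_{a\in r}c_a'(x_a),\qquad e_r=\max_{s\in\mathcal P_w}(\mu_r-\mu_s)\ge0 .$$

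The quantity on which the proof turns is

$$S_w(f)=\sum_{r\in\mathcal P_w,\ f_r>0}e_r(f).\tag{1.1}$$

### 1.2. The Problems $P_1$ and $P_2$

PROBLEM $P_1$: *Find a feasible flow pattern which minimizes $C$.*

The feasible link flows form a compact convex set, on which $\sum_a c_a(x_a)$ is strictly convex. Hence the minimum $C^*$ is attained, and all solutions have the same link flows $x^*$. If $f$ is feasible and $f^*$ is a solution, convexity gives

$$C(f)-C^*\le\sum_r\mu_r(f)\,(f_r-f_r^*)=\sum_r e_r(f)\,(f_r-f_r^*)\le\sum_w d_wS_w(f).\tag{1.2}$$

The equality holds because $\mu_r-e_r$ is constant on each $\mathcal P_w$, where $f$ and $f^*$ have the same total. The last inequality uses $e_rf_r^*\ge0$ and $f_r\le d_w$.

PROBLEM $P_2$: *Given continuous, strictly increasing costs $\bar c_a$ per traveler, find a feasible flow pattern in which every used path is a cheapest path for its pair.*

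The following reduction goes back to Beckmann, McGuire and Winsten [14]. Put $c_a(y)=\int_0^y\bar c_a$. Then $\mu_r$ is the cost of traveling on $r$, and $P_2$ asks that $S_w(f)=0$ for all $w$. Such an $f$ minimizes $C$, by (1.2). Conversely, if a used path has positive excess, a small shift from it to a cheapest path lowers $C$. Thus $P_2$ is problem $P_1$ for the integrated costs, and the results below apply to it whenever those costs meet their hypotheses.

## 2. Convergence of the Equilibration Algorithms

### 2.1. Generalities

DEFINITION (2.1): A *step at $w$* chooses a path $p\in\mathcal P_w$ with $e_p=0$ and a used path $q\in\mathcal P_w$ of greatest excess, ties being broken arbitrarily. If $e_q=0$, nothing changes and we put $t=0$. Otherwise the step moves the amount

$$t=\min\Big(f_q,\ \frac{e_q}{H}\Big),\qquad H=\sum_{a\in p\triangle q}c_a''(x_a),\tag{2.1}$$

from $q$ to $p$. Here $p\triangle q$ is the set of links lying on exactly one of the two paths. A *sweep* consists of one step at each pair, in any order.

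This is the operator $E_{ndsj}$ of [1, eqs. (2.34), (2.35), (2.49)]. We start from any feasible $f^0$, and write $f^n$ for the pattern after $n$ sweeps and $x^n$ for its link flows. Our hypothesis is condition (2.61) of [1]:

**(A)** *For each link $a$ there is a closed interval $I_a$, containing every value taken by $x_a$ during the computation, and there are constants $\alpha_a,\beta_a$ such that*

$$0<\alpha_a\le c_a''\le\beta_a<2\alpha_a\quad\text{on } I_a .$$

One may take for $I_a$ the range of $x_a$ over all feasible patterns, or any smaller interval known to contain the iterates. The quadratic model always satisfies (A), with $\alpha_a=\beta_a=2g_a$. We set

$$\kappa=\min_a\big(\alpha_a-\tfrac12\beta_a\big)>0,\qquad B=\sum_a\beta_a ,$$

and note that $H\le B$.

### 2.2. The Operator $E_{ndsj}$ for the Quadratic and General Models

Assume (A), and let a step of the algorithm move the amount $t$ and carry $f$ into $f'$. Both lemmas below are trivial if $t=0$, so in their proofs we suppose $t>0$. The first is the descent computation of [1, eq. (2.58)].

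LEMMA (2.1): $\;C(f)-C(f')\ge\kappa t^2$.

PROOF: Only the links of $p\triangle q$ change their flow, each by $\pm t$. By Taylor's theorem and the inequality $e_q\ge Ht$, there are $\xi_a\in I_a$ such that

$$C(f)-C(f')=e_qt-\frac{t^2}{2}\sum_{a\in p\triangle q}c_a''(\xi_a)\ \ge\ t^2\sum_{a\in p\triangle q}\Big(c_a''(x_a)-\tfrac12c_a''(\xi_a)\Big)\ \ge\ \kappa t^2 .$$

Q.E.D.

LEMMA (2.2): *If the step is made at $w$, then*

$$S_w(f')\le\Big(1-\frac1m\Big)S_w(f)+(m+1)Bt.\tag{2.2}$$

*If it is made at another pair, then $S_w(f')\le S_w(f)+mBt$.*

PROOF: A difference $\mu_r-\mu_s$ is a sum of terms $\pm c_a'(x_a)$ in which no link occurs twice, and each $x_a$ changes by at most $t$. So each such difference, and hence each excess, changes by at most $Bt$. Therefore

$$S_w(f')\le\sum_{r\in\mathcal P_w,\ f'_r>0}e_r(f)\;+\;mBt .$$

If the step is made at another pair, the sum on the right is $S_w(f)$.

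If it is made at $w$, compare this sum with $S_w(f)$. The only path which can have come into use is $p$, and $e_p(f)=0$. The term $e_q(f)$ is the largest in $S_w(f)$, so it is at least $S_w(f)/m$. By (2.1), either $q$ is emptied and this term disappears, or this term equals $Ht\le Bt$. In both cases the sum is at most $(1-1/m)S_w(f)+Bt$. Q.E.D.

THEOREM (2.1) (Dafermos and Sparrow): *Let the network, the demands and the feasible pattern $f^0$ be arbitrary. If (A) holds, and in particular for the quadratic model, then $C(f^n)\to C^*$ and $x^n\to x^*$.*

PROOF: Let $D_n$ be the sum of the $N$ amounts moved in the sweep from $f^n$ to $f^{n+1}$. By Lemma (2.1), the squares of all the amounts moved have a finite sum, so $D_n\to0$. Applying Lemma (2.2) to the successive steps of the sweep gives, for every $w$,

$$S_w(f^{n+1})\le\Big(1-\frac1m\Big)S_w(f^n)+(m+1)BD_n.\tag{2.3}$$

The excesses are bounded on the feasible set, so $\sigma=\limsup_n S_w(f^n)$ is finite. By (2.3), $\sigma\le(1-1/m)\sigma$, whence $\sigma=0$. Now (1.2) gives $C(f^n)\to C^*$. Since $x^*$ is the only minimizer of a continuous function on a compact set, $x^n\to x^*$. Q.E.D.

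REMARK (2.1): This contains Theorems (2.5) and (2.6) of [1]. The printed statement of the latter names $P_2$, although the argument leading to it concerns $P_1$. Section 1.2 covers $P_2$ as well, with the algorithm and (A) applied to the integrated costs.

### 2.3. The Rate of Convergence

Theorem (2.1) does not say that the path flows converge, since many patterns may induce $x^*$. We obtain this, together with a rate, by combining (2.3) with an error bound in the manner of Luo and Tseng [15].

We use Hoffman's theorem [16]: *if a finite system of linear inequalities $Mz\le b$ has a solution, then there is a $\gamma>0$ such that every $z$ lies within $\ell_1$-distance $\gamma\|(Mz-b)_+\|_2$ of a solution.*

THEOREM (2.2): *If (A) holds, then $f^n$ converges to a solution of $P_1$. Both $C(f^n)-C^*$ and the distance from $f^n$ to its limit are $O(\lambda^n)$ for some $\lambda<1$.*

PROOF: Put $\varepsilon_n=C(f^n)-C^*$, $\ s_n=\max_wS_w(f^n)$ and $\alpha=\min_a\alpha_a$. By Theorem (2.1), $x_a^*\in I_a$. The first order term in the expansion of the cost about its minimizer $x^*$ is nonnegative, so

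$$\varepsilon_n\ge\tfrac12\alpha\|x^n-x^*\|_2^2 .$$

Apply Hoffman's theorem to the linear system which says that a pattern is feasible and has link flows $x^*$. For each $n$ it gives a solution $f^*$ of $P_1$ with $\|f^n-f^*\|_1\le\gamma\|x^n-x^*\|_2$. In the middle sum of (1.2), unused paths contribute at most zero and used paths have excess at most $s_n$. Hence

$$\varepsilon_n\le s_n\|f^n-f^*\|_1\le\gamma s_n(2\varepsilon_n/\alpha)^{1/2},$$

so that $\varepsilon_n\le As_n^2$ with $A=2\gamma^2/\alpha$.

Lemma (2.1) and Cauchy's inequality give $D_n^2\le(N/\kappa)(\varepsilon_n-\varepsilon_{n+1})$. From (2.3) and the convexity of the square,

$$s_{n+1}^2\le\Big(1-\frac1m\Big)s_n^2+m(m+1)^2B^2D_n^2\le\Big(1-\frac1m\Big)s_n^2+K(\varepsilon_n-\varepsilon_{n+1}),$$

where $K=m(m+1)^2B^2N/\kappa$. Thus $V_n=s_n^2+K\varepsilon_n$ satisfies

$$V_{n+1}\le V_n-\frac{s_n^2}{m}\le\Big(1-\frac{1}{m(1+KA)}\Big)V_n .$$

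It follows that $\varepsilon_n$ tends to zero geometrically. So does $\|f^{n+1}-f^n\|_1\le2D_n\le2(N\varepsilon_n/\kappa)^{1/2}$. Therefore $f^n$ converges geometrically, and its limit is feasible with cost $C^*$. Q.E.D.

### 2.4. The Operator $E_{dsj}$ for the Quadratic Model

Consider the quadratic model, and put $g_r=\sum_{a\in r}g_a$ and $B=\sum_a2g_a$. A step of $E_{dsj}$ at $w$ changes all the flows of that pair at once, to $f_r'=f_r+\delta_r\ge0$ with $\sum_r\delta_r=0$. It is determined by the condition [1, eq. (2.11)] that, for some number $M$,

$$\mu_r+2g_r\delta_r\ge M\quad(r\in\mathcal P_w),\qquad\text{with equality if } f_r'>0.\tag{2.4}$$

Call a link *simple*, *double* or *total* for $w$ if it lies on exactly one, exactly two, or all of the paths of $\mathcal P_w$. Divide $\mathcal P_w$ into the connected classes of the relation "sharing a double link." The network is *almost simple* [1, Definition (2.2)] if, for every $w$:

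1. each link of each path of $\mathcal P_w$ is simple, double or total;
2. at most one class has all the links of all its paths double.

THEOREM (2.3): *For an almost simple network with quadratic costs, the conclusions of Theorems (2.1) and (2.2) hold for sweeps of $E_{dsj}$.*

PROOF: Put $t=\sum_r|\delta_r|$. It suffices to reestablish the two lemmas, with other constants. In this proof $r$ and $s$ range over $\mathcal P_w$.

The descent computation is that of [1]. By (2.4), $\sum_r(\mu_r+2g_r\delta_r-M)\delta_r\le0$, because $\delta_r\le0$ wherever the bracket is nonzero. Hence

$$C(f)-C(f')=-\sum_r\mu_r\delta_r-\sum_ag_a\Big(\sum_{r\ni a}\delta_r\Big)^2\ \ge\ Q(\delta):=\sum_ag_a\Big[2\sum_{r\ni a}\delta_r^2-\Big(\sum_{r\ni a}\delta_r\Big)^2\Big].$$

The last bracket equals $\delta_r^2$ for a simple link on $r$, $(\delta_r-\delta_s)^2$ for a double link on $r$ and $s$, and $2\sum_r\delta_r^2$ for a total link. So $Q(\delta)\ge0$. If $Q(\delta)=0$, then $\delta$ is constant on each class and vanishes on all classes but at most one. Since $\sum_r\delta_r=0$, it vanishes on that one too. Thus $Q$ is positive definite on the subspace $\sum_r\delta_r=0$, and $Q(\delta)\ge\kappa t^2$ for some $\kappa>0$ independent of $w$.

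As before, each excess changes by at most $Bt$, which gives the second assertion of Lemma (2.2). If $f'_r>0$ and $s\ne r$, then (2.4) gives

$$\mu_r-\mu_s\le2g_s\delta_s-2g_r\delta_r\le Bt .$$

So $e_r(f)\le Bt$ and $e_r(f')\le2Bt$. Hence $S_w(f')\le2mBt$, and (2.2) holds with $2m$ in place of $m+1$. Q.E.D.

This contains Theorem (2.4) of [1].

### 2.5. Comparison With Earlier Proofs

Lemma (2.1) and inequality (1.2) are the usual ingredients of a proof of this kind, and both appear in substance in [1]. The proofs differ in how they pass from short steps to near optimality.

Lin [5] supposes that a subsequence converges to a nonoptimal point. He follows the algorithm for a fixed number of steps beyond each of its terms, and reaches a contradiction by counting variables at their bounds. Lacoste-Julien and Jaggi [7] count the arrangements through which a run of emptying steps can pass. The shortest earlier argument known to us, that of López and Dorronsoro [6], extracts a subsequence of steps along which the violation of optimality tends to zero. That suffices for one pair. With several pairs it does not, because the favorable steps of different pairs need not occur close together.

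Here the whole passage is Lemma (2.2). It holds at every step, emptying or not, and the steps of other pairs enter only as an error term. It requires no counting of steps, no choice of subsequence and no argument by contradiction, and it is the same for one pair as for many.

The flow-weighted sum $\sum_rf_re_r$ is the familiar duality gap, and it barely changes when a path with little flow is emptied. The unweighted sum (1.1) loses a whole term. We know of no earlier use of (1.1) for this purpose.

## 3. Appendix. A Network for Which $E_{ndsj}$ Is Discontinuous

Let one pair, with demand 1, be joined by three link-disjoint paths whose total costs at flow $y$ are $y^2$, $y^2$ and $y^2+3y$. Then $H=4$ for any two of the paths. At $f=(0,1-\eta,\eta)$, with $0\le\eta<1$, the marginal costs are $(0,\ 2-2\eta,\ 3+2\eta)$, so $p$ is the first path.

If $\eta>0$, then $q$ is the third path, $t=\eta$, and $f'=(\eta,1-\eta,0)$. This tends to $(0,1,0)$ as $\eta\to0$.

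If $\eta=0$, then $q$ is the second path, $t=\tfrac12$, and $f'=(\tfrac12,\tfrac12,0)$.

No ties occur, so no rule for breaking them restores continuity. The continuity hypotheses of Theorems (2.1) and (2.2) of [1] therefore fail for $E_{ndsj}$, even in the quadratic model.
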